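# Weighted Barrier Decomposition from Function Values: Nearly Optimal Evaluation Complexity for Stochastic and Partially Separable Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, within one logarithmic factor, how many evaluations of the individual terms are needed to minimize a sum of $K$ convex 1-Lipschitz functions to high accuracy. Suppose that term $k$ depends on a known set $S_k$ of the $n$ variables, and let $M=\sum_k|S_k|+\sum_i\max\{|S_k|: i\in S_k\}$. A randomized decomposition algorithm built on a weighted barrier finds an $\epsilon$-optimal point of a known compact convex subset of $[-1,1]^n$ from $O(M\ln(2K/\epsilon))$ exact function values. Conversely, for every family of sets $S_k$ and every $\epsilon\le M^{-C}$, with $C$ an absolute constant, every randomized algorithm needs $\Omega(M\ln(1/\epsilon)/\ln(M\ln(1/\epsilon)))$ values to minimize over the cube. For a two-stage program with Lipschitz convex recourse and $K\ge n$ scenarios, an average of $O(n\ln(2n/\epsilon))$ second-stage optimal values per scenario suffices, whatever the distribution. The previous bound was quadratic in $n$. Only evaluations are counted, not arithmetic operations.

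**Key Words:** stochastic programming, weighted barrier, Benders decomposition, derivative-free optimization, partially separable functions, oracle complexity

## 1. Introduction

Mehrotra and Ozevin [10] analyzed a version of Zhao's barrier decomposition method [15] in which each scenario barrier is weighted by its probability. Their aim was to make the work spent on one scenario independent of the number $K$ of scenarios. They achieved this under a moment condition on the second-stage Hessians, assuming that exact second-stage gradients and Hessians are available at every iteration.

A cutting-plane method such as [14] needs no moment condition. With $n$ first-stage variables, however, it asks every scenario for about $n\ln(1/\epsilon)$ dual solutions. If the second stage is a simulation, or a solver that reports only its optimal value, each dual solution must be replaced by about $n$ values [8]. The total is then about $Kn^2\ln(1/\epsilon)$ second-stage solves.

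We ask how many such solves are really needed. We answer the question for every partially separable [6] convex problem, a class that includes two-stage and multistage programs. Let term $k$ of the objective depend on a set $S_k$ of $d_k$ variables, and put

$$M:=\sum_{k=1}^K d_k+\sum_{i=1}^n\ \max_{k:\,i\in S_k}d_k. \tag{1.1}$$

Thus each term pays its own dimension, and each variable pays the dimension of the largest term that contains it. For convex 1-Lipschitz terms on the cube and $\epsilon\le M^{-C}$, we show that the randomized evaluation complexity lies between

$$\Omega\left(\frac{M\ln(1/\epsilon)}{\ln(M\ln(1/\epsilon))}\right)\qquad\text{and}\qquad O\big(M\ln(1/\epsilon)\big).$$

Both bounds hold for each individual family $S_1,\dots,S_K$. For two-stage programs $M=Kn+n^2$. When $K\ge n$, solving the program therefore takes as many evaluations as $O(\ln(2n/\epsilon))$ finite-difference gradients of the expected recourse function.

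The closest earlier work is by Dong, Jiang, Lee, Padmanabhan and Ye [4]. They use about $\sum_k d_k$ subgradients, up to logarithms. With finite differences this gives about $\sum_k d_k^2$ values, the best previous bound known to us. We always have $M\le2\sum_kd_k^2$, and for two-stage programs $M$ is smaller by a factor of order $\min\{K,n\}$.

We take from [4] the scheme of maintaining an outer set with an entropic barrier and inner sets with universal barriers. Our additions are to count cuts separately from value checks, and to use a weighted sum of outer barriers that limits the expensive cuts. The randomized finite differences are those of Lee, Sidford and Vempala [8]. One epigraph variable per scenario, or per group of scenarios, is the multicut device of [1; 13].

For a single function, an upper bound of about $n^2\ln(1/\epsilon)$ values is due to Protasov [12]. As we recall it, Kerger [7] gave a nearly quadratic lower bound for deterministic methods using a maximum of many pieces. We therefore claim no novelty for the exponent 2 when $K=1$. Our lower bound covers all support families, applies to randomized methods, and includes the dependence on $\epsilon$.

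Section 2 gives the assumptions, the weighted barrier problem and the algorithm. Sections 3 and 4 study the outer barrier and the inner sets. Section 5 constructs cuts from function values, and Section 6 proves the upper bounds. Section 7 proves the lower bound. Section 8 applies the results to stochastic programs. Appendix A states the standard facts that we use.

## 2. A Weighted Barrier Formulation

### 2.1 Assumptions and Notation

We consider

$$F^*:=\min_{x\in\mathcal X}F(x),\qquad F(x):=\sum_{k=1}^Kf_k(x_{S_k}),\qquad d_k:=|S_k|, \tag{2.1}$$

under the following assumptions.

**A1** The set $\mathcal X\subseteq[-1,1]^n$ is known, nonempty, compact and convex. The sets $S_k$ are known and nonempty, and they cover $\{1,\dots,n\}$.

**A2** Each $f_k:\mathbb R^{S_k}\to\mathbb R$ is convex and satisfies $|f_k(u)-f_k(v)|\le\|u-v\|_\infty$.

**A3** An *evaluation* returns $f_k(u)$ exactly, for one $k$ and one $u$. All other computation is exact and is not counted.

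Other diameters and Lipschitz constants are handled by scaling. For a recourse function, A2 requires that the second stage be feasible for every first-stage vector. A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $F(x)\le F^*+\epsilon$. The unsubscripted norm is Euclidean.

In Sections 2–6 we subtract $f_k(0)$ from $f_k$, at the cost of one evaluation per term. Hence $|f_k(u)|\le\|u\|_\infty$. We fix $\epsilon\in(0,1]$ and put

$$\zeta:=\frac{\epsilon}{2K},\qquad L:=\ln\frac{2K}{\epsilon},\qquad \gamma:=-\ln(1-1/e).$$

A *cut* for term $k$ at $x\in\mathcal X$ is an affine function $\ell$ such that

$$\ell\le f_k\ \text{ on }[-4,4]^{S_k},\qquad \ell(x_{S_k})\ge f_k(x_{S_k})-\zeta. \tag{2.2}$$

We give each cut for term $k$ a price $w_k$, and number the terms so that $w_1\ge\dots\ge w_K>0$. Term $k$ *owns* the variables in $S_k\setminus(S_1\cup\dots\cup S_{k-1})$. Let $r_k$ be their number, and define

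$$M_w:=\sum_{k=1}^Kw_k(1+r_k). \tag{2.3}$$

Unit prices give $M_w=n+K$. The prices $w_k=d_k$ give $M_w=M$.

### 2.2 The Weighted Barrier Problem

Let $z=(x,\tau)\in\mathbb R^{n+K}$. Write $z_k:=(x_{S_k},\tau_k)$ and $c^Tz:=\sum_k\tau_k$, and let

$$\mathcal C:=\{z\in[-4,4]^{n+K}\mid f_k(x_{S_k})\le\tau_k,\ k=1,\dots,K\}.$$

Then $F^*=\min\{c^Tz\mid z\in\mathcal C,\ x\in\mathcal X\}$ and $|F^*|\le K$. Let $z^*$ attain this minimum. Fix $x^0\in\mathcal X$ and put $z^0:=(x^0,2,\dots,2)$. By A2,

$$z^0+[-1/2,1/2]^{n+K}\subseteq\mathcal C. \tag{2.4}$$

Let $V_j$ be the set of coordinates appearing in $z_1,\dots,z_j$, so that $|V_j|=\sum_{k\le j}(1+r_k)$. Let $P_j$ be the subset of $[-4,4]^{V_j}$ defined by the inequalities $\ell(x_{S_k})\le\tau_k$ from all cuts collected so far for terms $k\le j$. It contains the projection of $\mathcal C$, so it has nonempty interior. Its entropic barrier is

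$$\phi_j(u):=\sup_\theta\left\{\theta^Tu-\ln\left(8^{-|V_j|}\int_{P_j}e^{\theta^Tv}\,dv\right)\right\}. \tag{2.5}$$

With $w_{K+1}:=0$ and $\lambda_j:=w_j-w_{j+1}\ge0$, the weighted barrier problem is

$$\eta(\mu):=\min\{c^Tz+\mu\Phi(z)\mid z\in\operatorname{int}P_K,\ x\in\mathcal X\},\qquad \Phi(z):=\sum_{j=1}^K\lambda_j\phi_j(z_{V_j}). \tag{2.6}$$

The weights satisfy

$$\sum_{j\ge k}\lambda_j=w_k,\qquad \sum_j\lambda_j|V_j|=M_w. \tag{2.7}$$

If $z\in\operatorname{int}P_K$, then $z_{V_j}\in\operatorname{int}P_j$ for all $j$. Since $\lambda_K>0$, Proposition A.1 shows that (2.6) has a unique minimizer $z=z(\mu)$. It satisfies

$$(c+\mu\nabla\Phi(z))^T(z'-z)\ge0\qquad\text{for all }z'\in\mathcal X\times\mathbb R^K. \tag{2.8}$$

### 2.3 Comparison with Other Barrier Formulations

In [10] there is one barrier per scenario, and its weight is a probability. In (2.6) there is one barrier for each initial segment of the terms, and its weight is a difference of prices. By the first identity in (2.7), a cut will make progress proportional to its price. By the second, the total available progress will be proportional to $M_w$.

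With equal prices only $\phi_K$ remains, which is essentially the outer barrier of [4]. Our analysis then bounds the number of cuts by $O((n+K)L)$, but does not say which terms receive them. Suppose, for example, that one term has dimension $n$ and the others have dimension one. This bound gives only $O((n+K)nL)$ evaluations, whereas the weights give $O((n^2+K)L)$.

### 2.4 The Decomposition Algorithm

The algorithm also maintains a point $y\in\mathbb R^{n+K}$ and, for each $k$, a polytope $I_k\subset\mathbb R^{d_k+1}$ with $y_k$ in its interior. Let $u_k$ denote the centroid of the polar body

$$(I_k-y_k)^\circ:=\{u\mid u^T(v-y_k)\le1\text{ for all }v\in I_k\}.$$

**Initialization.** Start with no cuts. Set $\mu=K/M_w$, $y=z^0$ and $I_k=z^0_k+[-1/2,1/2]^{d_k+1}$.

**Step 1.**

1.1. Compute $z=(x,\tau)=z(\mu)$ from (2.6).

1.2. Move $y$ according to $\dot y=z-y$ until the first time, possibly zero, at which one of the following holds:

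- (a) $c^T(y-z)\le\mu M_w$;
- (b) $u_k^T(z_k-y_k)\ge1$ for some $k$.

If (a) holds, go to Step 2. Otherwise choose $k$ as in (b).

1.3. Evaluate $f_k(x_{S_k})$. If $f_k(x_{S_k})\le\tau_k+\zeta$, *accept* $z_k$ and replace $I_k$ by $\operatorname{conv}(I_k\cup\{z_k\})$. Otherwise add a cut for term $k$ at $x$. Go to Step 1.1.

**Step 2.** If $\mu M_w\le\epsilon/4$, return the $x$-part of $y$. Otherwise halve $\mu$ and go to Step 1.1.

A *phase* is a maximal period in which $\mu$ is constant. There are $O(L)$ phases, and throughout the run

$$\mu M_w>\epsilon/8. \tag{2.9}$$

## 3. Properties of the Weighted Barrier

We measure the progress of the outer sets by

$$\Pi:=\frac{\eta(\mu)-F^*}{\mu}.$$

**Lemma 3.1** *Let $z=z(\mu)$. Every $z'=(x',\tau')\in P_K$ with $x'\in\mathcal X$ satisfies $c^Tz'\ge c^Tz-\mu M_w$. In particular, $c^Tz\le F^*+\mu M_w$.*

**Proof.** By (2.8), Proposition A.1 and (2.7),

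$$c^T(z-z')\le\mu\nabla\Phi(z)^T(z'-z)\le\mu\sum_j\lambda_j|V_j|=\mu M_w.$$

For the last statement take $z'=z^*$. □

**Lemma 3.2** *A cut for term $k$ added in Step 1.3 increases $\Pi$ by at least $\gamma w_k$.*

**Proof.** We have $\ell(x_{S_k})\ge f_k(x_{S_k})-\zeta>\tau_k$, so $z$ violates the new inequality. Let $\theta_j=\nabla\phi_j(z_{V_j})$. By Proposition A.1, $z_{V_j}$ is the mean of the density proportional to $e^{\theta_j^Tv}$ on $P_j$.

For $j\ge k$, Proposition A.2 shows that the cut removes at least a fraction $1/e$ of $\int_{P_j}e^{\theta_j^Tv}dv$. Choosing $\theta=\theta_j$ in (2.5), we see that the new barrier satisfies

$$\phi_j^+(u)\ge\phi_j(z_{V_j})+\theta_j^T(u-z_{V_j})+\gamma.$$

For $j<k$ the barrier is unchanged, and convexity gives the same inequality without $\gamma$. Summing with the weights $\lambda_j$ gives

$$\Phi^+(z')\ge\Phi(z)+\nabla\Phi(z)^T(z'-z)+\gamma w_k.$$

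By (2.8), every feasible $z'$ therefore has $c^Tz'+\mu\Phi^+(z')\ge\eta(\mu)+\mu\gamma w_k$. □

**Lemma 3.3** *Initially $\Pi\ge-5M_w$. At all times $\Pi\le M_w(12+\ln(8/\zeta))$.*

**Proof.** The choice $\theta=0$ in (2.5) gives $\Phi\ge0$. Also $c^Tz-F^*\ge-5K$ on $[-4,4]^{n+K}$. This proves the first bound, since initially $\mu=K/M_w$.

For the second, let $z'=(1-\zeta)z^*+\zeta z^0$. By (2.4), $\mathcal C$ contains the cube of side $\zeta$ centered at $z'$. Jensen's inequality on the projection of this cube gives

$$\int_{P_j}e^{\theta^Tv}dv\ge\zeta^{|V_j|}e^{\theta^Tz'_{V_j}}.$$

Hence $\Phi(z')\le M_w\ln(8/\zeta)$. Finally, $c^Tz'-F^*\le3K\zeta=3\epsilon/2\le12\mu M_w$ by (2.9). □

## 4. Properties of the Inner Sets

Write $x(y)$ for the $x$-part of $y$, and put $\psi_k:=\ln\operatorname{vol}(I_k-y_k)^\circ$. While $y$ moves in Step 1.2, condition (b) fails. Proposition A.3 then gives

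$$\dot\psi_k=(d_k+2)\,u_k^T(z_k-y_k)\le d_k+2. \tag{4.1}$$

**Lemma 4.1** *Step 1.2 is well defined. At all times $y_k\in\operatorname{int}I_k$, $x(y)\in\mathcal X$, and*

$$F^*\le F(x(y))\le c^Ty+\epsilon/2. \tag{4.2}$$

*The total duration of the motion of $y$ in one phase is at most 8.*

**Proof.** During Step 1.2 the difference $y-z$ decays exponentially, so (a) would be reached in finite time. By (4.1), $\psi_k$ stays bounded over that time. Hence $y_k$ cannot reach the boundary of $I_k$, where $\psi_k$ tends to infinity.

The point $x(y)$ is a convex combination of points of $\mathcal X$. By (2.4) and Step 1.3, $I_k$ lies in the convex set $\{(u,s)\mid f_k(u)\le s+\zeta\}$. Summing over $k$ proves (4.2).

At the start of a phase, $c^Ty-F^*\le4\mu M_w$. In the first phase the left side is at most $3K=3\mu M_w$. In later phases the bound follows from (a) and Lemma 3.1, applied with the previous parameter $2\mu$.

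By (4.2) and (2.9), we always have $c^Ty-F^*\ge-4\mu M_w$. While $y$ moves, (a) fails, so $c^Ty$ decreases at rate at least $\mu M_w$. The duration is therefore at most 8. □

**Lemma 4.2** *The number of points accepted for term $k$ is $O(d_kL)$.*

**Proof.** Accepting $z_k$ intersects $(I_k-y_k)^\circ$ with the halfspace $\{u\mid u^T(z_k-y_k)\le1\}$. By (b), the centroid is not in the interior of this halfspace. Thus $\psi_k$ drops by at least $\gamma$, by Proposition A.2.

Initially the polar body is the $\ell_1$-ball of radius 2. Since $I_k\subseteq[-4,4]^{d_k+1}$, it always contains the $\ell_1$-ball of radius $1/8$. The net decrease of $\psi_k$ is therefore at most $(d_k+1)\ln16$. By (4.1) and Lemma 4.1, its total increase is at most $8(d_k+2)$ per phase. The claim follows because there are $O(L)$ phases. □

## 5. Cuts from Function Values

The following lemma is a form of the finite-difference argument of [8].

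**Lemma 5.1** *Let $x\in\mathcal X$ and $\delta\in(0,1)$. From $d_k+1$ evaluations one can construct an affine function that satisfies (2.2) with probability at least $1-\delta$.*

**Proof.** Write $f=f_k$ and $d=d_k$. Put $\rho=\zeta/9$ and $h=\delta\rho^2/d$. Draw $a$ uniformly from $x_{S_k}+[-\rho,\rho]^d$, and set

$$g_i=\frac{f(a+he_i)-f(a)}{h},\qquad \ell(u)=f(a)+g^T(u-a)-6\rho.$$

Almost surely $f$ is differentiable at $a$ and at each $a+he_i$. By convexity,

$$0\le g_i-\partial_if(a)\le\partial_if(a+he_i)-\partial_if(a).$$

Integrate the right side over $a_i$, with the other coordinates fixed. The result is the difference of two increments of $f$ over intervals of length $h$, and so is at most $2h$. Hence $E\|g-\nabla f(a)\|_1\le dh/\rho=\delta\rho$.

By Markov's inequality, $\|g-\nabla f(a)\|_1\le\rho$ with probability at least $1-\delta$. Suppose that this holds. For $u\in[-4,4]^d$ we have $\|u-a\|_\infty\le6$, so

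$$\ell(u)\le f(a)+\nabla f(a)^T(u-a)\le f(u).$$

Also $\|g\|_1\le2$, so $\ell(x_{S_k})\ge f(x_{S_k})-\rho-2\rho-6\rho=f(x_{S_k})-\zeta$. □

## 6. Convergence Analysis

**Theorem 6.1** *Assume A1–A3 and let $\epsilon\in(0,1]$. Suppose that cuts satisfying (2.2) are supplied on request. For any prices $w$, the algorithm of Section 2.4 returns an $\epsilon$-optimal point. If it requests $N_k$ cuts for term $k$, then*

$$\sum_kw_kN_k=O(M_wL),$$

*and it evaluates $f_k$ at most $N_k+O(d_kL)$ times. The constants are absolute.*

In particular, with unit prices only $O((n+K)L)$ subgradients are needed. All other calls ask only for a value.

**Theorem 6.2** *Assume A1–A3 and let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There is a randomized algorithm that uses $O(M\ln(2K/\epsilon))$ evaluations and no other information about the $f_k$, and that returns an $\epsilon$-optimal point with probability at least $1-\delta$. The number of evaluations does not depend on $\delta$.*

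**Proof of Theorem 6.1.** Acceptances and the motion of $y$ do not change $\Pi$. Consider a halving of $\mu$. At that moment (a) holds and $\mu M_w>\epsilon/4$. By Lemma 3.1 and (4.2), every feasible point $z'$ of (2.6) satisfies

$$c^Tz'\ge c^Tz-\mu M_w\ge c^Ty-2\mu M_w\ge F^*-4\mu M_w.$$

Halving $\mu$ adds $(c^Tz'-F^*)/\mu$ to the function $(c^Tz'-F^*)/\mu+\Phi(z')$, whose minimum is $\Pi$. Thus $\Pi$ falls by at most $4M_w$.

There are $O(L)$ halvings. Lemmas 3.2 and 3.3 give

$$\gamma\sum_kw_kN_k\le M_w\big(17+\ln(8/\zeta)\big)+O(M_wL)=O(M_wL).$$

Each evaluation in Step 1.3 leads to a cut or an acceptance. Lemma 4.2 therefore gives the evaluation count, and the algorithm terminates. At termination, (4.2), condition (a) and Lemma 3.1 give

$$F(x(y))\le c^Ty+\epsilon/2\le F^*+2\mu M_w+\epsilon/2\le F^*+\epsilon.\qquad\square$$

**Proof of Theorem 6.2.** Take $w_k=d_k$, so that $M_w=M$. Let $\bar N=O(ML)$ be the bound on the number of cuts in Theorem 6.1. Construct each cut by Lemma 5.1 with failure probability $\delta/\bar N$.

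With probability at least $1-\delta$ all cuts are valid. The output is then $\epsilon$-optimal, and the number of evaluations is

$$\sum_k\big((d_k+2)N_k+O(d_kL)\big)=O(ML).$$

We stop and return $x^0$ if this budget is exceeded or a step becomes undefined. □

## 7. A Lower Bound for Every Support Family

**Theorem 7.1** *There are absolute constants $c_0,C>0$ with the following property. Let $S_1,\dots,S_K$ be any family as in A1, let $\mathcal X=[-1,1]^n$, and let $0<\epsilon\le M^{-C}$. Suppose that a randomized algorithm makes at most $T$ evaluations and, on every instance satisfying A2, returns an $\epsilon$-optimal point with probability at least $1/2$. Then*

$$T\ge c_0\,\frac{M\ln(1/\epsilon)}{\ln(M\ln(1/\epsilon))}.$$

Each hard term will be a maximum of several independent pieces. An evaluation returns the value of only one piece, but the minimizer depends on all of them. Each piece contains a fresh random gradient at every scale, and the algorithm must measure that gradient before it can pass to the next scale.

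Throughout this section let $A:=C_0M\ln(1/\epsilon)$, where $C_0$ is a large absolute constant. Put

$$\kappa:=A^{-2},\qquad\alpha:=A^{-10},\qquad\sigma_j:=A^{-15j},\qquad J:=\left\lfloor\frac{\ln(1/\epsilon)}{31\ln A}\right\rfloor-1.$$

Since $M\ge2$, a sufficiently large $C$ ensures that $\ln(1/\epsilon)\ge124\ln A$. Then

$$2\le\frac{\ln(1/\epsilon)}{62\ln A}\le J\le\ln(1/\epsilon),\qquad 28n^2\epsilon\le\sigma_{J+1}^2. \tag{7.1}$$

The last inequality uses $\epsilon\le A^{-31(J+1)}$ and $28n^2\le A^2$.

### 7.1 The Hard Instances

Define ownership using the prices $w_k=d_k$. Divide the variables into *targets* and *selectors*. Let $X$ be the set of targets, let $X_k=X\cap S_k$, and let $R_k$ be the set of selectors owned by term $k$.

**Proposition 7.1** *The division can be chosen so that $N:=\sum_k|X_k|(1+|R_k|)\ge M/4$.*

**Proof.** Make each variable a target independently with probability $1/2$. The $k$th summand has expectation $d_k/2+r_k(d_k-1)/4$. This is at least $d_k(1+r_k)/4$, because $r_k\le d_k$. □

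Fix such a division. Term $k$ has the set of *pieces* $\mathcal P_k:=\{0_k\}\cup R_k$, where $0_k$ is an extra label and $x_{0_k}:=0$. The total number of pieces is at most $K+n\le M$.

For each $p\in\mathcal P_k$ we construct an independent random function $q_p$ on $\mathbb R^{X_k}$. Write $d=|X_k|$. If $d=0$, put $q_p=0$.

Otherwise, choose a smooth function $\chi_0:\mathbb R\to[0,1]$ that is compactly supported in $(0,1)$, equals 1 on $[\kappa,1-\kappa]$, and satisfies $|\chi_0'|=O(\kappa^{-1})$ and $|\chi_0''|=O(\kappa^{-2})$. Define

$$b_\omega(v):=(\omega^Tv)\prod_{i=1}^d\chi_0(v_i).$$

If $\|\omega\|\le A$, the value, gradient and Hessian of $b_\omega$ have norms $O(d^{3/2}\kappa^{-2}A)$. These are at most $A^7$ when $C_0$ is large.

For each level $j=1,\dots,J$, take a cubic grid of side $\sigma_j$ with an independent uniform shift. To each grid cell $a+[0,\sigma_j]^d$ contained in $[-1,1]^d$, attach an independent standard Gaussian vector $\omega_{j,a}$ conditioned on $\|\omega_{j,a}\|\le A$. Set

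$$q_p(u):=\sum_{i=1}^d\varphi(u_i)+\sum_{j=1}^J\sum_a\alpha\sigma_j^2\,b_{\omega_{j,a}}\!\left(\frac{u-a}{\sigma_j}\right),$$

where $\varphi(s)=s^2/2$ for $|s|\le1$ and $\varphi(s)=|s|-1/2$ otherwise. Finally, define

$$f_k(x_{S_k}):=\frac1{7n^2}\left(|\mathcal P_k|\max_{p\in\mathcal P_k}\{q_p(x_{X_k})-x_p\}+\sum_{p\in\mathcal P_k}x_p\right), \tag{7.2}$$

$$H(x_X):=\sum_k\sum_{p\in\mathcal P_k}q_p(x_{X_k}).$$

**Lemma 7.1** *The following statements hold for all shifts and all coefficient vectors of norm at most $A$.*

*(i) The functions $f_k$ satisfy A2.*

*(ii) The function $H$ is convex, has a $2M$-Lipschitz gradient, and is $\frac12$-strongly convex on $[-1,1]^X$. Its unique minimizer $x^*$ satisfies $\|x^*\|\le1/2$.*

*(iii) Every $\epsilon$-optimal point $x$ of (2.1) satisfies $\|x_X-x^*\|\le\sigma_{J+1}$.*

**Proof.** Within one piece, the bumps of a given level have disjoint supports. Level $j$ therefore contributes at most $A^{-3}\sigma_j^2$ to the value, $A^{-3}\sigma_j$ to the gradient norm, and $A^{-3}$ to the Hessian norm.

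Since $J\le A$, the Hessian of $q_p$ lies between $I/2$ and $3I/2$ on the open cube. The bumps vanish near the boundary of the cube and outside it. Hence $q_p$ is convex, its gradient is $3/2$-Lipschitz, and $\|\nabla q_p\|_1\le2n$. The bracket in (7.2) then has $\ell_\infty$-Lipschitz constant at most $(n+1)(2n+1)+n\le7n^2$. This proves (i).

Every target appears in some piece, and there are at most $M$ pieces. This gives the curvature bounds in (ii). Moreover, $\|\nabla H(0)\|\le2MA^{-3}\sigma_1\le1/4$. Strong convexity places the minimizer over the cube within distance $1/2$ of the origin, so it is the global minimizer.

A maximum is at least the average, so $F(x)\ge H(x_X)/(7n^2)$. Equality holds when $x_p=q_p(x_{X_k})-q_{0_k}(x_{X_k})$ for all $k$ and $p\in R_k$. These numbers are differences of bump terms and lie in $[-1,1]$. Thus $F^*=H(x^*)/(7n^2)$, and an $\epsilon$-optimal point satisfies

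$$\tfrac14\|x_X-x^*\|^2\le H(x_X)-H(x^*)\le7n^2\epsilon.$$

Now (iii) follows from (7.1). □

### 7.2 The Cost of One Piece at One Scale

Fix a deterministic algorithm that makes at most $T$ evaluations, where $T+1\le A$. Order the pieces of each term. An evaluation of $f_k$ is *won* by the first piece attaining the maximum in (7.2). The *distance* of an evaluation of $f_k$ at $x_{S_k}$ is $\|x_{X_k}-x^*_{X_k}\|_\infty$.

**Lemma 7.2** *Let $p\in\mathcal P_k$, $d=|X_k|\ge1$ and $1\le j\le J$. The following event has probability at most $6/A$: the output is $\epsilon$-optimal, and $p$ wins at most $d/2$ evaluations whose distance lies in $(\sigma_{j+1},\sigma_j]$.*

**Proof.** We first identify the relevant cell. Delete levels $j,\dots,J$ from $q_p$, and let $\tilde x$ minimize the resulting version of $H$. Lemma 7.1 applies to this version too. The deleted terms have gradient norm at most $2A^{-3}\sigma_j$, so strong convexity gives

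$$\|x^*-\tilde x\|\le4A^{-3}\sigma_j<\kappa\sigma_j. \tag{7.3}$$

Let $D$ be the level-$j$ cell of $q_p$ containing $\tilde x_{X_k}$. It lies in $[-1,1]^d$, so it carries a coefficient vector $\omega$. The point $\tilde x$ is independent of the level-$j$ shift. Except with probability $4d\kappa\le4/A$, the point $\tilde x_{X_k}$ is therefore at least $2\kappa\sigma_j$ from every face of $D$.

Assume this margin holds. Neither $D$ nor the margin event depends on the level-$j$ coefficients of $q_p$. Condition on all random choices other than $\omega$. Then $\omega$ retains its truncated Gaussian law, whose density is at most twice the standard Gaussian density.

Next we show that locating $x^*$ locates $\omega$. By (7.3), for every admissible $\omega$ the point $x^*_{X_k}(\omega)$ lies in the open part of $D$ where the cutoff equals 1. Let $H_0$ denote $H$ with $\omega=0$. Stationarity says that $\nabla H_0(x^*(\omega))$ equals $-\alpha\sigma_j\omega$ on $X_k$ and vanishes elsewhere. Proposition A.4 and the Cauchy–Schwarz inequality give

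$$\alpha\sigma_j\|\omega-\omega'\|\le2M\|x^*_{X_k}(\omega)-x^*_{X_k}(\omega')\|.$$

Call an evaluation of $f_k$, or the output, a *hit* if its $X_k$-part is within $\sigma_{j+1}$ of $x^*_{X_k}$ in the $\ell_\infty$-norm. For a fixed point, the set of admissible $\omega$ for which it is a hit has diameter at most

$$\frac{4M\sqrt d\,\sigma_{j+1}}{\alpha\sigma_j}\le A^{-3}. \tag{7.4}$$

Put $m=\lfloor d/2\rfloor$. By Lemma 7.1(iii), an $\epsilon$-optimal output is a hit. Before the first hit, every evaluation of $f_k$ with $X_k$-part in $D$ has distance in $(\sigma_{j+1},\sigma_j]$. It therefore suffices to bound the probability that a hit occurs and that $p$ wins at most $m$ evaluations in $D$ before the first one.

For each $\Sigma\subseteq\{1,\dots,T\}$ with $|\Sigma|\le m$, define a simulated run as follows.

- At a time in $\Sigma$, an evaluation of $f_k$ in $D$ is answered using only piece $p$ in the maximum in (7.2).
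- At any other time, such an evaluation is answered with $p$ omitted from the maximum. If no piece remains, the answer is 0.
- All other evaluations receive their true answers.

The algorithm is extended arbitrarily to answer sequences that no instance produces. If $\Sigma$ is the set of times at which $p$ wins in $D$ before the first hit, the simulated run reaches the same first hit as the true run.

In a simulated run, only the answers at times in $\Sigma$ depend directly on $\omega$. Given the earlier answers, each is affine in $\omega$. Suppose that $\omega$ is an untruncated standard Gaussian vector. Conditioned on the answers before any fixed time, it is a translate of a standard Gaussian on a subspace of dimension at least $d-m$. The next point is determined by these answers. By (7.4), the probability that $\omega$ is admissible and this point is a hit is at most $A^{-3(d-m)}$.

There are at most $(T+1)^{m+1}\le A^{2(d-m)}$ choices of $\Sigma$ and a time, counting the output as the last time. Allowing a factor 2 for truncation, the union bound gives $2A^{-(d-m)}\le2/A$. Adding the probability $4/A$ that the margin fails proves the lemma. □

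### 7.3 Proof of Theorem 7.1

Suppose that $T\le MJ/16$. Then $T+1\le A$ and $T\le NJ/4$. Fix the random choices of the algorithm.

Give the pair $(p,j)$, with $p\in\mathcal P_k$, the weight $|X_k|$. The total weight is $NJ$. Call a pair of positive weight *bad* if the event of Lemma 7.2 occurs. By Markov's inequality, the bad pairs have weight at least $NJ/2$ with probability at most $12/A$.

Each evaluation is won by exactly one piece, and its distance lies in at most one interval $(\sigma_{j+1},\sigma_j]$. If the output is $\epsilon$-optimal, the number of evaluations is therefore at least half the weight of the pairs that are not bad. Since $T\le NJ/4$, the bad pairs must then have weight at least $NJ/2$.

The success probability on the random instance is thus at most $12/A<1/2$. Averaging over the choices of the algorithm, some fixed instance has success probability below $1/2$. Hence $T>MJ/16$, and (7.1) gives the stated bound. □

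## 8. Consequences for Stochastic Programs

### 8.1 Two-Stage Programs

Consider

$$\min_{x\in\mathcal X}\ \sum_{k=1}^K\pi_kQ_k(x), \tag{8.1}$$

where $\pi$ is a probability vector and $Q_k$ is the first-stage cost plus the optimal recourse cost in scenario $k$.

**Corollary 8.1** *Let $\mathcal X$ be as in A1, let each $Q_k:\mathbb R^n\to\mathbb R$ satisfy A2, and let $\epsilon\in(0,1]$.*

*(i) For every $\pi$, an $\epsilon$-optimal point of (8.1) can be found, with any prescribed probability below 1, from $O((Kn+n^2)\ln(2n/\epsilon))$ evaluations of individual $Q_k$.*

*(ii) If subgradients are available, $O((K+n)\ln(2n/\epsilon))$ subgradients and $O(Kn\ln(2n/\epsilon))$ values suffice deterministically.*

*(iii) Let $\pi$ be uniform, $\mathcal X=[-1,1]^n$ and $\epsilon\le(2Kn)^{-C'}$, where $C'$ is an absolute constant. Then the bound in (i) is optimal among randomized methods within a factor $O(\ln(Kn\ln(1/\epsilon)))$.*

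**Proof.** Partition the scenarios into $g=\min\{K,n\}$ groups of size at most $2K/g$. The probability-weighted sum over each group satisfies A2. For the resulting $g$ terms, $M=gn+n^2\le2n^2$. Apply Theorem 6.2 for (i), and Theorem 6.1 with unit prices for (ii). Each call to a group costs at most $2K/g$ calls to scenarios.

For (iii), apply Theorem 7.1 with $S_k=\{1,\dots,n\}$, $f_k=Q_k$ and accuracy $K\epsilon$. Here $M=Kn+n^2$. □

### 8.2 Multistage Programs

Consider a scenario tree with $N$ nodes, of which $N_0\ge1$ are not leaves. Each non-leaf node carries a decision in $\mathbb R^s$. Each node contributes a probability-weighted cost that satisfies A2 and depends on its own decision and its parent's decision, where these exist. Thus a leaf contributes its optimal recourse cost.

**Corollary 8.2** *Under their respective hypotheses, Theorems 6.2 and 7.1 hold for every such tree with $M=\Theta(Ns+N_0s^2)$. If every non-leaf node has at least $s$ children, then $M=\Theta(Ns)$.*

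**Proof.** There are $N$ terms and $N_0s$ variables, and every term has dimension between $s$ and $2s$. Under the branching condition, $N_0s\le N$. □

### 8.3 Distributed Terms

Suppose that each term is held by a different party, and that all parties read a common blackboard. Ghadiri et al. [5] obtain a communication bound of about $\sum_kd_k^2$ in this model, up to logarithmic and precision factors.

**Corollary 8.3** *Under A1 and A2, and for $\epsilon\in(0,1]$, a deterministic blackboard protocol finds an $\epsilon$-optimal point of (2.1) with $O(M\ln^2(M/\epsilon))$ bits.*

**Proof.** Every party simulates the algorithm with $w_k=d_k$. In Step 1.3, party $k$ announces the outcome with one bit. If a cut is needed, it takes a supporting affine function at $x_{S_k}$, rounds each coefficient to within $\zeta/(10d_k)$, and subtracts $\zeta/2$. The result satisfies (2.2) and takes $O(d_k\ln(M/\epsilon))$ bits. Now apply Theorem 6.1. □

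## 9. Concluding Remarks

At high accuracy, the quantity $M$ in (1.1) determines the evaluation complexity of every Lipschitz, partially separable convex problem on the cube, within a factor $O(\ln(M\ln(1/\epsilon)))$. For two-stage programs with $K\ge n$, the average number of values per scenario is nearly linear in $n$ and independent of $K$ and of the distribution. If dual solutions are available, only logarithmically many per scenario are needed on average.

Several questions remain open. We have not removed the logarithmic gap between the two bounds. We have not analyzed the arithmetic cost of approximating the centroids and barrier minimizers in Section 2.4. Our hard instances are convex but not polyhedral, so Theorem 7.1 does not cover the subclass of recourse functions given by small linear programs. Finally, our algorithm differs from the Newton method of [10], and we make no claim about the iteration count of that method without its moment condition.

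## Bibliography

[1] J. R. Birge and F. V. Louveaux, *A multicut algorithm for two-stage stochastic linear programs*, European Journal of Operational Research, 34 (1988), pp. 384–392.

[2] S. Bubeck and R. Eldan, *The entropic barrier: exponential families, log-concave geometry, and self-concordance*, Mathematics of Operations Research, 44 (2019), pp. 264–276.

[3] S. Chewi, *The entropic barrier is n-self-concordant*, arXiv:2112.10947, 2021.

[4] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.

[5] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, *Improving the bit complexity of communication for distributed convex optimization*, arXiv:2403.19146, 2024.

[6] A. Griewank and Ph. L. Toint, *On the unconstrained optimization of partially separable functions*, in Nonlinear Optimization 1981, Academic Press, 1982, pp. 301–312.

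[7] P. Kerger, *Closing the oracle-complexity gap in derivative-free convex optimization*, preprint, 2026 (cited from memory; not used in any proof).

[8] Y. T. Lee, A. Sidford, and S. S. Vempala, *Efficient convex optimization with membership oracles*, Conference on Learning Theory, 2018.

[9] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures and Algorithms, 30 (2007), pp. 307–358.

[10] S. Mehrotra and M. G. Ozevin, *Convergence analysis of a weighted barrier decomposition algorithm for two stage stochastic programming*, Technical Report 2007-07, Northwestern University, 2007.

[11] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[12] V. Yu. Protasov, *Algorithms for approximate calculation of the minimum of a convex function from its values*, Mathematical Notes, 59 (1996), pp. 69–74.

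[13] S. Trukhanov, L. Ntaimo, and A. Schaefer, *Adaptive multicut aggregation for two-stage stochastic linear programs with recourse*, European Journal of Operational Research, 206 (2010), pp. 395–406.

[14] P. M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Mathematical Programming, 73 (1996), pp. 291–341.

[15] G. Zhao, *A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs*, Mathematical Programming, 90 (2001), pp. 507–536.

## Appendix

### A. Barriers and Convexity Inequalities

**Proposition A.1** [2; 3; 11] *Let $P\subset\mathbb R^m$ be a convex body, and let $\phi$ be the convex conjugate of $\theta\mapsto\ln\int_Pe^{\theta^Tv}dv$. Then $\phi$ is smooth and strictly convex on $\operatorname{int}P$, and tends to infinity at the boundary. For $u\in\operatorname{int}P$, the supremum defining $\phi(u)$ is attained at $\theta=\nabla\phi(u)$, and $u$ is the mean of the density proportional to $e^{\theta^Tv}$ on $P$. Moreover, $\phi$ is an $m$-self-concordant barrier. In particular,*

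$$\nabla\phi(u)^T(v-u)\le m\qquad\text{for all }v\in P.$$

The normalization in (2.5) changes $\phi$ only by a constant.

**Proposition A.2** (Grünbaum's inequality; see [9]) *Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$.*

**Proposition A.3** *Let $I\subset\mathbb R^m$ be a convex body, and let $\psi(y)=\ln\operatorname{vol}(I-y)^\circ$ be its universal barrier [11]. Then $\psi$ tends to infinity at the boundary of $I$, and $\nabla\psi(y)$ equals $m+1$ times the centroid of $(I-y)^\circ$.*

The gradient formula follows by differentiating

$$\operatorname{vol}(I-y)^\circ=\frac1m\int_{\|v\|=1}\big(h_I(v)-v^Ty\big)^{-m}\,dv,$$

where $h_I$ is the support function of $I$.

**Proposition A.4** (co-coercivity) *If $H:\mathbb R^m\to\mathbb R$ is convex and has a $\beta$-Lipschitz gradient, then for all $x,x'$,*

$$\|\nabla H(x)-\nabla H(x')\|^2\le\beta\,\big(\nabla H(x)-\nabla H(x')\big)^T(x-x').$$
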